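# Modulo Sampling of FRI Signals Without Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo folding allows an analog-to-digital converter (ADC) to acquire signals far beyond its dynamic range. Uniqueness guarantees for finite-rate-of-innovation (FRI) signals usually rely on sampling above the Nyquist rate of the sampling kernel. We ask what can be identified without this margin. We consider at most $L$ pulses with arbitrary real amplitudes, a sum-of-sincs kernel that equalizes the pulse spectrum, and $N$ noiseless modulo samples per period. At the Nyquist rate, the amplitude of a pulse that falls on a sampling instant is visible only modulo the ADC range. We show that this is the only ambiguity if $N>12L$, or if $N>8L$ and $6\nmid N$. The first threshold is exact for multiples of 6, and the second for the other multiples of 4. When $N$ is a power of $p\in\{3,5,7\}$, the exact condition is $N>4Lp/(p-1)$. For the remaining $N$ we place the threshold between $4L$ and $8L$. Below the Nyquist rate, we show that any $N>22L$ coprime to 6 gives full identifiability, provided that the number of kernel frequencies is at distance at least $4L$ from every multiple of $N$. The results concern uniqueness, and no stability is claimed.

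## I. Introduction

An FRI signal made of $L$ delayed copies of a known pulse can be recovered from a few samples of a filtered version [2]. A compactly supported sum-of-sincs (SoS) kernel turns the signal into a trigonometric polynomial of order $K$, from whose coefficients the delays and amplitudes are computed [3]. If the filtered signal exceeds the ADC range, it can be folded by a modulo operation before sampling [4]. The unknown folds must then be determined along with the signal.

For finite-energy bandlimited signals, folding loses nothing at any rate strictly above the Nyquist rate [4], [5]. At the Nyquist rate uniqueness fails, because the sinc function has integer samples (see [6], which also studies stability). For FRI signals, the available algorithms use a high rate together with an amplitude bound [7], [8], or a bound on the number of folds [9]. Sub-Nyquist methods use several channels [10] or empty spectral bands [11]. Sparse vectors under general measurement matrices are treated in [12].

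The closest work is by Mulleti and Eldar [1]. They show that $N$ modulo samples per period determine a trigonometric polynomial of order $K$, up to a constant, when $N>2K+1$ is prime. They then recover the pulses from the polynomial. Zhang et al. [13] extend the first step to a necessary and sufficient condition for every $N$. Two points are left open by these works.

- Both proofs need a bin of the discrete Fourier transform (DFT) that the signal does not occupy. The FRI structure plays no part in the unfolding.
- The case $N\le 2K+1$ is listed as non-identifiable in [1, Theorems 2 and 3]. The argument constructs a second trigonometric polynomial, which need not come from $L$ pulses.

We therefore ask whether the FRI structure can resolve the folds when every DFT bin is occupied. Our contributions, for the equalizing kernel and exact samples, are as follows.

- At the Nyquist rate, $N>12L$ samples determine every pulse that lies off the sampling grid, whatever the amplitudes. If $6\nmid N$, then $N>8L$ suffices.
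- We find the exact threshold when $N$ is divisible by 4 or 6, and when $N$ is a power of 3, 5 or 7.
- For $N>22L$ coprime to 6, we give a condition on $K$ under which all signals with at most $L$ pulses are identifiable. It holds for arbitrarily large $K$.

The proofs compare the samples with their Galois conjugates. The conjugations $z\mapsto z^2,-z^2,-z$ behind Lemma 2 are those used by Beukers and Smyth to count roots of unity on curves [14]. Pasten [15, Lemma 4.1] used conjugation to bound the degree of polynomials in $\cos 2\pi t$ with rational values on a grid. Reduction modulo $1-\zeta$, for a root of unity $\zeta$, is familiar from proofs of Chebotarev's theorem on Fourier minors [16]. The order count in the Appendix is a standard one for wildly ramified automorphisms [17].

Section II states the problem, and Section III puts it in arithmetic form. Sections IV and V treat sampling at and below the Nyquist rate. Section VI compares the guarantees with earlier ones, and Section VII concludes.

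We write $\mathcal M_\lambda(x)=((x+\lambda)\bmod 2\lambda)-\lambda$ and $\zeta=e^{\mathrm j2\pi/N}$. The set of $N$-th roots of unity is $\Omega_N$. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.

## II. Problem Statement

Consider the signal

$$f(t)=\sum_{\ell}a_\ell\,h(t-t_\ell) \tag{1}$$

under the following assumptions.

- **A1.** The pulse $h$ is known, real and time-limited. Its Fourier transform satisfies $H(k\omega_0)\ne0$ for $|k|\le K$, where $\omega_0=2\pi/T_d$.
- **A2.** There are at most $L$ pulses, with nonzero real amplitudes of any sign and size.
- **A3.** The delays are distinct points of $(0,T_d]$, regarded modulo $T_d$. No separation is assumed.

An SoS kernel with coefficients $c_k$ produces

$$y(t)=\sum_{|k|\le K}c_kF(k\omega_0)e^{\mathrm jk\omega_0t}$$

on an observation window of length $T_d$, where $F$ is the Fourier transform of $f$ [1], [3]. We observe $\mathcal M_\lambda(y(nT_s))$ for $N$ consecutive $n$, with $T_s=T_d/N$. Throughout, we use the equalizing kernel

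$$c_k=\frac1{N\,H(k\omega_0)}. \tag{2}$$

For Dirac pulses this is, up to scale, the choice $c_k=1$ of [1]. The Nyquist rate corresponds to $K=\lfloor N/2\rfloor$. When $N=2K$ we halve $c_{\pm K}$, as is usual in trigonometric interpolation.

A pulse is *on-grid* if its delay is a multiple of $T_s$, and *off-grid* otherwise. At the Nyquist rate, an on-grid pulse adds its amplitude to one sample and leaves the others unchanged. Its amplitude can therefore be known only modulo $2\lambda$.

We say that the signals are **identifiable up to the grid** if any two with the same modulo samples differ only by on-grid pulses with amplitudes in $2\lambda\mathbb Z$. All off-grid delays and amplitudes are then determined exactly. In particular, a signal with exactly $L$ pulses, all off-grid, is determined completely.

## III. Unfolding as an Arithmetic Problem

By rescaling, let $T_d=1$ and $2\lambda=1$. The difference of two signals is a stream of at most $2L$ pulses, and every such stream is a difference of two signals. A stream with parameters $\{a_\ell,t_\ell\}$ has samples

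$$d[n]=\sum_\ell a_\ell\,\varphi(n/N-t_\ell),\qquad \varphi(t)=\frac1N\sum_{|k|\le K}e^{\mathrm j2\pi kt}, \tag{3}$$

with the extreme terms halved when $N=2K$. Two signals have the same modulo samples exactly when their difference has $d[n]\in\mathbb Z$ for all $n$. We call such a stream *invisible*.

Put $u_\ell=e^{-\mathrm j2\pi t_\ell}$ and $s(k)=\sum_\ell a_\ell u_\ell^k$. A pulse is on-grid if and only if $u_\ell\in\Omega_N$. For odd $N$, the DFT of the samples is

$$\hat d(k)=\sum_{n=0}^{N-1}d[n]\zeta^{-kn}=\sum_{i:\,|k+iN|\le K}s(k+iN). \tag{4}$$

For $b$ coprime to $N$, let $\sigma_b$ be an automorphism of $\mathbb C$ with $\sigma_b(\zeta)=\zeta^b$. An invisible stream satisfies

$$\sigma_b(\hat d(k))=\hat d(bk),\qquad k\in\mathbb Z. \tag{5}$$

The argument of [1] amounts to applying (5) to a vanishing bin. We apply it to a run of bins on which $\hat d$ is an exponential sum.

An *exponential sum* is a sequence $\sum_u\alpha_uu^k$ with nonzero coefficients and distinct nonzero *nodes* $u$. By the Vandermonde determinant, a sum with at most $r$ nodes that vanishes at $r$ consecutive integers is zero.

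**Lemma 1.** *Let $s$ be an exponential sum with at most $r$ nodes, $\sigma$ an automorphism of $\mathbb C$, and $b\ge2$ and $c$ integers. Suppose that $\sigma(s(k))=s(bk+c)$ for $2r$ consecutive $k$.*

1. *The identity holds for all $k$, and $u\mapsto u^b$ maps the nodes bijectively onto their images under $\sigma$.*
2. *If also $s(bk)=s(bk-N)$ for $r$ consecutive $k$, then all nodes lie in $\Omega_N$.*

*Proof.* The difference of the two sides has at most $2r$ nodes, so it vanishes identically. The left side has as many nodes as $s$, namely the $\sigma(u)$. The nodes of the right side are among the $u^b$. This proves 1). For 2), the sequence

$$s(bk)-s(bk-N)=\sum_u\alpha_u(1-u^{-N})(u^b)^k$$

involves distinct values $u^b$, so all its coefficients vanish. ∎

## IV. Identifiability at the Nyquist Rate

At the Nyquist rate, the samples of an off-grid pulse are essentially the values of a rational function of degree one. Let $z=\zeta^n$ and $u=e^{-\mathrm j2\pi t}\notin\Omega_N$. Summing the series in (3) gives

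$$\varphi(n/N-t)=
\begin{cases}
-(-1)^n\,\dfrac{\mathrm j\sin(\pi Nt)}{N}\,\dfrac{uz+1}{uz-1}, & N=2K,\\[3mm]
z^{-K}\,\dfrac{u^{-K}(u^N-1)}{N\,(uz-1)}, & N=2K+1.
\end{cases} \tag{6}$$

We first present two results on rational functions and then apply them to FRI signals.

### A. Rational Functions With Rational Values

**Lemma 2.** *Let $R\in\mathbb C(z)$ have degree $D\ge1$. Let $e$ be the number of $z\in\Omega_N$ at which $R$ has a pole or a value outside $\mathbb Q$. Then*

1. *$N\le e+(b+1)D$ for every $b\ge2$ coprime to $N$;*
2. *$N\le 2e+6D$.*

*Proof.* Let $R^\sigma$ be obtained by applying $\sigma=\sigma_b$ to the coefficients of $R$. If $z\in\Omega_N$ and $R(z)\in\mathbb Q$, then

$$R^\sigma(z^b)=\sigma(R(z))=R(z). \tag{7}$$

The functions $R^\sigma(z^b)$ and $R(z)$ have different degrees, $bD$ and $D$. Their difference is therefore nonzero and has at most $(b+1)D$ zeros. This proves 1).

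We prove 2) by induction on $N$. For odd $N$, use 1) with $b=2$. For $N\equiv2\pmod4$, apply 1) with $b=2$ to $R(z)$ and to $R(-z)$ on $\Omega_{N/2}$, and add the two inequalities.

For $4\mid N$, we may assume $N>2e+4D$. Take $b=1+N/2$. Then $z^b=z$ on $\Omega_{N/2}$ and $z^b=-z$ on the rest of $\Omega_N$. By (7), each of $R^\sigma(z)-R(z)$ and $R^\sigma(-z)-R(z)$ has at least $N/2-e>2D$ zeros. Both vanish identically, so $R(z)=S(z^2)$. The function $S$ has degree $D/2$ and $e/2$ exceptional points on $\Omega_{N/2}$. By induction, $N/2\le e+3D$. ∎

For prime powers we use the following analogue in characteristic $p$, proved in the Appendix.

**Lemma 3.** *Let $p\in\{3,5,7\}$ and $N=p^m$ with $m\ge1$. Let $T\in\mathbb F_p(w)$ be nonzero, of degree $D$, odd (that is, $T(-w)=-T(w)$), and without a pole at $w=1$. Suppose that there are integers $v$ and $1\le M\le N$ such that*

$$T(w^b)\equiv b^v\,T(w)\pmod{(w-1)^M} \tag{8}$$

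*for every positive $b$ coprime to $p$. Then $M\le D+N/p$.*

### B. Uniqueness of FRI Signals

**Theorem 1 (Identifiability at the Nyquist Rate).** *Consider signals (1) satisfying A1–A3 and the kernel (2), with $N\ge3$ and $K=\lfloor N/2\rfloor$. The following hold for identifiability up to the grid.*

1. *If $6\mid N$, then $N>12L$ is necessary and sufficient.*
2. *If $6\nmid N$, then $N>8L$ is sufficient. It is necessary when $4\mid N$.*
3. *If an odd prime $p$ divides $N$, then $N>4Lp/(p-1)$ is necessary. It is sufficient when $N$ is a power of $p\in\{3,5,7\}$.*

*Proof.* If an invisible stream has only on-grid pulses, its amplitudes are samples and hence integers. So identifiability up to the grid fails exactly when some invisible stream of at most $2L$ pulses contains an off-grid pulse.

*Necessary conditions.* It is enough to find a stream whose samples are rational multiples of one real number, since the amplitudes can then be rescaled.

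Let $N=qm$ with $q\in\{4,6\}$. Place $m$ unit pulses at $(\tau+i)/m$ for $0\le i<m$. Only the frequencies divisible by $m$ survive in (3), and

$$d[n]=-(-1)^n\,\frac{\sin(\pi q\tau)}{q}\,\cot(\theta_n-\pi\tau),\qquad \theta_n=\frac{\pi n}{q}.$$

Choose $\tan\pi\tau=2$ for $q=4$ and $\tan\pi\tau=2\sqrt3$ for $q=6$. Then $q\tau\notin\mathbb Z$, so all pulses are off-grid. Moreover,

$$\cot(\theta_n-\pi\tau)=\frac{\cos\theta_n+\sin\theta_n\tan\pi\tau}{\sin\theta_n-\cos\theta_n\tan\pi\tau}$$

lies in $\mathbb Q$ for $q=4$ and in $\sqrt3\,\mathbb Q$ for $q=6$. Identifiability thus fails when $2L\ge N/q$. This gives the necessity in 1) and 2).

For 3), let $N=pm$ and $J=m(p+1)/2$. Place unit pulses at $i/J$ for $0\le i<J$. Since $J>K$, only the zero frequency survives, and all samples equal $J/N$. Exactly $\gcd(J,N)=m$ of the pulses are on-grid. Removing them keeps the samples rational and leaves $N(p-1)/(2p)$ off-grid pulses. Identifiability fails when $2L$ is at least this number.

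*Sufficient conditions.* Take an invisible stream of $r\le2L$ pulses, of which $D_0\ge1$ are off-grid. We bound $N$ in terms of $r$.

*Even $N$.* By (6), $(-1)^nd[n]=R(\zeta^n)$ except at the $r-D_0$ on-grid delays. Here $R$ has exactly $D_0$ simple poles and is finite at infinity, so its degree is $D_0$. Lemma 2 applies with $e\le r-D_0$. It gives $N\le6r$ in general. If $3\nmid N$, the choice $b=3$ gives $N\le4r$.

*Odd $N$.* Suppose $N>4r$, so that $K\ge2r$. By (4), $\hat d(k)=s(k)$ for $|k|\le K$. Hence (5) gives $\sigma_2(s(k))=s(2k)$ for $|k|\le r$, and Lemma 1 extends this to all $k$. For the $r$ integers $K-r<k\le K$ we have $|2k-N|\le K$, and therefore

$$s(2k)=\sigma_2(s(k))=\sigma_2(\hat d(k))=\hat d(2k-N)=s(2k-N).$$

By Lemma 1 all pulses are on-grid, a contradiction. Thus $N\le4r$. This completes 1) and 2).

*Powers of $p\in\{3,5,7\}$.* We must show that $N\le2r+N/p$, so we may assume $2r<N$. Every $z=\zeta^n$ equals $w^2$ for a unique $w\in\Omega_N$, and then $z^{-K}=w$. By (6), $d[n]=wR(w^2)$ except at the on-grid delays. Here $R\neq0$ vanishes at infinity and has simple poles at the off-grid points $1/u_\ell$.

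Let $Q(z)=\prod_\ell(u_\ell z-1)$, the product taken over all $r$ pulses, and let $P=QR$. Then $P\ne0$, $\deg P<r$, $\deg Q\le r$, and

$$wP(w^2)=d[n]\,Q(w^2)\qquad\text{whenever } w\in\Omega_N,\ w^2=\zeta^n. \tag{9}$$

At an on-grid delay both sides of (9) vanish. These equations are linear in the coefficients of $P$ and $Q$ and are defined over $\mathbb Q(\zeta)$. They therefore have a solution over $\mathbb Q(\zeta)$ with the same degree bounds and $P\ne0$. For this solution $Q\neq0$ too, because $P$ has fewer than $N$ zeros.

Let $\mathcal O$ be the localization of $\mathbb Z[\zeta]$ at the prime $(1-\zeta)$. It is a discrete valuation ring with residue field $\mathbb F_p$, on which every $\sigma_b$ acts trivially. Scale $wP(w^2)$ and $Q(w^2)$ separately to polynomials $A,B\in\mathcal O[w]$ with nonzero reductions $\bar A,\bar B$. Then (9) becomes $A(w)=c\,d[n]B(w)$ for some $c\in\mathbb Q(\zeta)^*$.

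Apply $\sigma=\sigma_b$ to this equation and eliminate $d[n]$. We find that

$$A^\sigma(w^b)B(w)-\frac{\sigma(c)}{c}A(w)B^\sigma(w^b)$$

vanishes on $\Omega_N$. Let $v$ be the valuation of $c$. Since $(1-\zeta^b)/(1-\zeta)$ reduces to $b$, the unit $\sigma(c)/c$ reduces to $b^v$. The displayed polynomial is divisible by $w^N-1$ in $\mathcal O[w]$, and $w^N-1$ reduces to $(w-1)^N$. Hence

$$\bar A(w^b)\bar B(w)\equiv b^v\bar A(w)\bar B(w^b)\pmod{(w-1)^N}. \tag{10}$$

Let $\kappa$ be the smaller of the orders of $\bar A$ and $\bar B$ at $w=1$. Exchanging $\bar A$ and $\bar B$ and replacing $v$ by $-v$ if necessary, assume that $\bar B$ has order $\kappa$. One of the two polynomials is odd and the other even, so both are divisible by $(w^2-1)^\kappa$. Thus $T=\bar A/\bar B$ is odd, has no pole at 1, and has degree $D\le2r-2\kappa$.

Dividing (10) by $\bar B(w)\bar B(w^b)$, which has order $2\kappa$ at 1, gives (8) with $M=N-2\kappa$. Lemma 3 yields $N-2\kappa\le2r-2\kappa+N/p$, as required. ∎

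The smallest case of the first construction is easy to check directly. For $N=4$, an off-grid pulse of amplitude 25 with $u=(-3-4\mathrm j)/5$ has the samples $(-3,18,12,-2)$. It is therefore invisible.

## V. Identifiability Below the Nyquist Rate

We now keep $N$ fixed and let $K$ be arbitrary. When $2K+1>N$, the samples no longer determine the trigonometric polynomial, even without folding. The result depends on

$$\Delta=\min_{i\in\mathbb Z}|2K+1-iN|.$$

**Theorem 2 (Identifiability at Any Bandwidth).** *Consider signals (1) satisfying A1–A3 and the kernel (2), with any $K\ge0$. Let $N>22L$ be coprime to 6. Suppose that two signals have the same modulo samples.*

1. *Their unfolded samples differ by a constant, except possibly at sampling instants that are delays of one of the signals.*
2. *If $\Delta\ge4L$, the two signals are equal.*

*Proof.* Let $r=2L$, so that $N>11r$. Assume that the difference is a nonzero invisible stream, with node set $U$.

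Let $K_0\in[0,(N-1)/2]$ be congruent to $K$ or to $-K-1$ modulo $N$. Split one period of frequencies into

$$\mathcal C=\{k:|k|\le K_0\},\qquad \mathcal E=\{k:K_0<k<N-K_0\}.$$

Then $|\mathcal C|=2K_0+1$, $|\mathcal E|$ is even, and $\Delta=\min(|\mathcal C|,|\mathcal E|)$. Also, $k\in\mathcal E$ if and only if $|2k-N|<|\mathcal E|$.

The set of indices $i$ in (4) changes between $k$ and $k+1$ only if $k\equiv K$ or $k\equiv-K-1\pmod N$. Hence $\hat d=s_0$ on $\mathcal C$ and $\hat d=s_1$ on $\mathcal E$, for exponential sums $s_0,s_1$ with node sets $U_0,U_1\subseteq U$. If $\mathcal E$ is nonempty, exactly one index enters or leaves between $K_0$ and $K_0+1$. Thus, for some $i$,

$$s_1(k)-s_0(k)=\pm s(k+iN)\qquad\text{for all }k. \tag{11}$$

We distinguish three cases. In the first two $K_0\ge2r$, so (5) gives $\sigma_2(s_0(k))=s_0(2k)$ for $|k|\le r$. By Lemma 1, this holds for all $k$, and squaring maps $U_0$ bijectively onto $\sigma_2(U_0)$.

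*Case 1: $K_0\ge2r$ and $|\mathcal E|\ge2r$.* The $2r$ integers $k$ with $|2k-N|<2r$ lie in $\mathcal E$ and have $2k-N\in\mathcal C$. For these, (5) gives $\sigma_2(s_1(k))=s_0(2k-N)$. The two sides together have at most $2r$ nodes, so they agree for all $k$. Comparing nodes gives $\sigma_2(U_1)=\sigma_2(U_0)$. By (11), $U=U_0$, so squaring is one-to-one on $U$.

The $r$ integers $k$ with $K_0<2k\le K_0+2r$ have $k\in\mathcal C$ and $2k\in\mathcal E$. For these,

$$s_1(2k)=\hat d(2k)=\sigma_2(s_0(k))=s_0(2k).$$

By (11), $s_1(2k)-s_0(2k)$ is a nonzero exponential sum with at most $r$ nodes. It cannot vanish at $r$ consecutive integers, so this case does not occur.

*Case 2: $K_0\ge2r$ and $|\mathcal E|<2r$.* Here $\Delta<4L$, so only 1) needs proof. We have $2K_0\ge N-2r+1$, which with $N>11r$ gives $3K_0\ge N+2r-2$. For $K_0-r<k\le K_0$, both $k$ and $2k-N$ therefore lie in $\mathcal C$. Then (5) gives $s_0(2k)=s_0(2k-N)$, and Lemma 1 gives $U_0\subseteq\Omega_N$.

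The sequence $G=\hat d-s_0$ is now $N$-periodic, vanishes on $\mathcal C$, and satisfies $\sigma_2(G(k))=G(2k)$. Every $k\in\mathcal E$ has $2k-N\in\mathcal C$, so $G=0$. Inverting the DFT shows that $d[n]=0$ unless $\zeta^{-n}\in U_0$. This proves 1).

*Case 3: $K_0<2r$.* Now $|\mathcal E|>6r$. For the $2r$ integers with $|2k-N|<2r$, both $k$ and $3k-N$ lie in $\mathcal E$. By (5) and Lemma 1, $\sigma_3(s_1(k))=s_1(3k-N)$ for all $k$.

For $K_0<k\le K_0+r$, both $k$ and $3k$ lie in $\mathcal E$, because $4K_0+3r<N$. Thus $s_1(3k-N)=\sigma_3(\hat d(k))=s_1(3k)$ for these $k$, and Lemma 1 gives $U_1\subseteq\Omega_N$.

The sequence $G=\hat d-s_1$ is $N$-periodic, vanishes for $K_0<|k|<N-K_0$, and satisfies $\sigma_3(G(k))=G(3k)$. If $0<|k|\le K_0$, then $K_0<3^i|k|\le3K_0<N-K_0$ for some $i$, and so $G(k)=0$. Hence $G$ is supported on the multiples of $N$. Inverting the DFT proves 1).

Finally, if $\Delta\ge4L$ then $K_0\ge r$. The vanishing of $G=s_0-s_1$ at $k=1,\dots,r$ then contradicts (11). This proves 2). ∎

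The bound $\Delta\ge4L$ cannot be lowered. For $K=2L-1$ we have $\Delta=4L-1$, and $2L$ equal, equally spaced pulses have constant samples. This is the example used in [1] for the missing zeroth Fourier coefficient.

## VI. A Comparison of Guarantees

Table I collects the conditions for signals with amplitudes of arbitrary sign and size.

**Table I. Identifiability from $N$ modulo samples per period**

| Result | Rate | Condition | Exact in $N$? |
|---|---|---|---|
| [1] | $N>2K+1$ | $N$ prime, $K\ge2L$ | — |
| Theorem 1 | Nyquist, $6\mid N$ | $N>12L$ | yes |
| Theorem 1 | Nyquist, $4\mid N$, $3\nmid N$ | $N>8L$ | yes |
| Theorem 1 | Nyquist, $N=3^m$ | $N>6L$ | yes |
| Theorem 1 | Nyquist, $N=5^m$ | $N>5L$ | yes |
| Theorem 1 | Nyquist, $N=7^m$ | $N>14L/3$ | yes |
| Theorem 1 | Nyquist, other $N$ | $N>8L$ | within a factor of 2 |
| Theorem 2 | any $K$, $\gcd(N,6)=1$ | $N>22L$, $\Delta\ge4L$ | not optimized |

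The Nyquist rows refer to identifiability up to the grid. The first and last rows give full identifiability.

Our results do not lower the smallest sample count in [1], which is a prime above $4L+1$. They remove the requirement that $N$ exceed the number of kernel frequencies.

They also qualify the non-identifiability statement of [1]. At $N=2K+1>8L$, that statement holds only because of on-grid pulses. It does not extend to all $N<2K+1$. For example, $L=1$, $N=23$ and $K=14$ give $\Delta=6$, so every signal is identifiable by Theorem 2.

## VII. Conclusions

With an equalizing SoS kernel and exact samples, the FRI structure can take the place of oversampling in modulo acquisition. At the Nyquist rate, a number of samples linear in $L$ determines all off-grid pulses at any dynamic range. The exact threshold depends on the divisors of $N$.

We have not determined that threshold for general primes $N\ge11$, where it lies between $4L$ and $8L$. Lemma 3 does not extend to all primes, as noted in the Appendix. Efficient recovery and the effect of noise in this regime also remain open.

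## Appendix: Proof of Lemma 3

We use induction on $m$. Since $T$ is odd and nonzero, it is not constant.

*The case $m=1$.* Suppose that $D+2\le M\le p$. Identify $\mathbb F_p[w]/(w-1)^p$ with $\mathbb F_p[t]/(t^p)$ through the truncated exponential $w=\sum_{i<p}t^i/i!$. Then $w\mapsto w^b$ becomes $t\mapsto bt$. By (8), the coefficient of $t^i$ in $T$, for $i<M$, vanishes unless $i\equiv v\pmod{p-1}$.

Let $e$ be the order of $T-T(1)$ at $w=1$. Then $1\le e\le D\le M-2\le p-2$, so $e\equiv v\pmod{p-1}$ and no other coefficient survives. After scaling,

$$T\equiv t^e\pmod{t^M}. \tag{12}$$

Being odd, $T$ also vanishes to order $e$ at $w=-1$, so $2e\le D$.

The function $T(1/w)-(-1)^eT(w)$ vanishes to order at least $M$ at both $1$ and $-1$. Its degree is at most $2D<2M$, so it is zero. For odd $e$, it follows that $T$ is invariant under $w\mapsto-1/w$. It is then an odd rational function of $x=(w-w^{-1})/2=\sinh t$, of degree $D/2$. For even $e$, it is likewise an odd rational function of $y=(w+w^{-1})/2=\cosh t$, of degree $D/2$.

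Since $D$ is even and $2e\le D\le p-2\le5$, three possibilities remain.

- $(e,D)=(1,2)$, with $M\ge4$ and $p\ge5$. Then $T=x=t+t^3/6+\cdots$, contrary to (12).
- $(e,D)=(2,4)$, with $M\ge6$ and $p=7$. Then $T=(y^2-1)/y=t^2-t^4/6+\cdots$, contrary to (12).
- $(e,D)=(1,4)$, with $M\ge6$ and $p=7$. Then $T=x/(1+\beta x^2)$ for some $\beta$. Since $t\equiv x-x^3/6+3x^5/40\pmod{x^6}$, relation (12) forces $\beta=1/6$ and $\beta^2=3/40$. But $3/40-1/36=17/360$ is nonzero in $\mathbb F_7$.

Hence $M\le D+1$.

*The case $m\ge2$.* Put $q=N/p$ and $\xi=w-1$, and expand $T=\sum_nT_n\xi^n$.

Suppose first that $T_n=0$ for all $n$ coprime to $p$. Then $T'=0$, so $T=S^p$ for an odd $S\in\mathbb F_p(w)$ of degree $D/p$. The function $S$ satisfies (8) with exponent $\lceil M/p\rceil\le q$. By induction $M/p\le D/p+q/p$, which is the claim.

Otherwise, let $i$ be the least index coprime to $p$ with $T_i\ne0$. The derivative $T'$ is even, so it vanishes to order $i-1$ at both $1$ and $-1$. Its numerator has degree at most $2D-1$, and hence $i\le D$.

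Take $b=1+q$. Then $b^v=1$ in $\mathbb F_p$ and $w^b-1=\xi(1+w\xi^{q-1})$. Consequently,

$$T(w^b)-T(w)=\sum_{n\ge1}T_n\,\xi^n\big[(1+w\xi^{q-1})^n-1\big].$$

A nonzero term with $p\nmid n$ has order exactly $n+q-1$. A term with $p\mid n$ has order at least $n+p(q-1)\ge N$. So if $i+q-1<N$, the sum has order exactly $i+q-1$, and (8) gives $M\le i+q-1$. If $i+q-1\ge N$, the same inequality follows from $M\le N$. In both cases $M<D+q$. ∎

The number $17/360$ shows why the primes are restricted. For $N=p=17$, the function $T=x/(1+x^2/6)$ satisfies (8) with $v=1$, $D=4$ and $M=7$. The conclusion of Lemma 3 is therefore false for $p=17$.
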